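\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\post}{\widehat{\rho}_{\lambda}}
\newcommand{\est}{\widehat{w}_{\lambda}}

\title{A Short Proof of the PAC-Bayes Oracle Inequality for Multi-Index Models with Unknown Active Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

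\begin{abstract}
\noindent Steffen (arXiv:2303.13474) has shown that a draw from a Gibbs posterior adapts to the active dimension, the sparsity and the smoothness of a possibly misspecified multi-index model. We give a short, self-contained proof of this oracle inequality for the same estimator, under the same assumptions and with the same leading constant. Two applications of the Cauchy--Schwarz inequality replace the PAC-Bayes bounds, and one rescaling of a convex body replaces all Kullback--Leibler and covering computations. We also correct the count of wavelet coefficients in the original statement. The printed count is valid if the range of wavelet shifts is at least the ambient dimension, while a counterexample shows that the correction is needed if this range is fixed.
\end{abstract}

\noindent\textbf{Keywords:} multi-index model, Gibbs posterior, oracle inequality, prior mass, sparsity

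\section{Introduction}\label{sec:intro}

Let $(\X_i,Y_i)_{i=1,\dots,n}$ be independent copies of a pair $(\X,Y)\in\R^p\times\R$ with
\[
Y=F(\X)+\varepsilon,\qquad \E[\varepsilon\mid\X]=0.
\]
When $p$ is large, the regression function $F$ can be learned accurately only if it has some structure. The multi-index approach, see \citet{Li}, looks for an approximation of $F$ of the form
\[
F_w(x)\coloneqq f(\Theta x),\qquad w=(d,\Theta,f),
\]
with a small \emph{active dimension} $d$, a sparse \emph{dimension reduction matrix} $\Theta\in\R^{d\times p}$ and a \emph{link function} $f\colon\R^d\to\R$.

On the basis of the PAC-Bayesian theory of \citet{Catoni}, the case $d=1$ was treated by \citet{AB}. \citet{St} extended their method to unknown $d$. Given a prior $\pi$ and $\lambda>0$, the estimator $\est=(\widehat d_\lambda,\widehat\Theta_\lambda,\widehat f_\lambda)$ is a draw from the Gibbs posterior
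\[
\frac{\mathrm{d}\post}{\mathrm{d}\pi}(w)\propto\exp\big(-\lambda R_n(F_w)\big),\qquad R_n(g)\coloneqq\frac1n\sum_{i=1}^n\big(Y_i-g(\X_i)\big)^2.
\]
The main result of \citet[Theorem 2]{St} is an oracle inequality for $\cE(\est)$, where
\[
\cE(w)\coloneqq\E\big[(F_w(\X)-F(\X))^2\big]
\]
is the excess risk of a fixed $w$. Its proof uses the variational formula for the Kullback--Leibler divergence and two PAC-Bayes bounds. It then needs five lemmata on the divergence of a localised measure from the prior, including a covering argument on the sphere, and an expansion of the risk with five remainder terms. In the context of neural networks, \citet[Lemma 6 and Proposition 7]{ST} present a streamlined form of the probabilistic part, which still passes through the variational formula and two separate deviation bounds.

\medskip

Our proof has two steps, and neither relies on an outside result. First, an exponential moment bound and the Cauchy--Schwarz inequality give
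\[
\PP\big(\cE(\est)>r\big)^2\;\pi(\cE\le a)\le\e^{-\lambda(r-3a)/2}.
\]
Second, each component of the prior is an image of the uniform distribution on a convex body. Shrinking this body by the factor $1/n$ towards the oracle bounds $\pi(\cE\le a)$ from below. This treats the matrix and the link function at once.

Both steps build on known ideas. That prior mass alone controls a Gibbs posterior is known from \citet{Zhang}. Estimating the numerator and the denominator of a posterior separately is classical, see \citet{GGV} and, for Gibbs posteriors, \citet{SM}. There the denominator is handled through second moments, which yields polynomial error probabilities. Two-sided exponential moment bounds like ours are used by \citet{AB}, \citet{ST} and \citet{WY}; the last of these bounds the posterior average of the risk by an integral against the prior. Bounding a probability by a fractional power of itself is a device familiar from \citet{Gallager}. The shrinking argument comes from online learning, see \citet{BK} and \citet{HAK}. Our contribution is to combine these ideas into a direct proof, and to settle the coefficient count discussed after Theorem~\ref{thm:oracle}.

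All comparisons refer to the preprint \citet{St}. Of the journal version \citep{St25} we have seen only the abstract.

\medskip

Section~\ref{sec:prior} recalls the prior, Section~\ref{sec:oracle} contains the statements and Section~\ref{sec:proofs} the proofs.

\section{Construction of the prior}\label{sec:prior}

We describe the prior of \citet{St} as a sampling scheme. For $d\in\{1,\dots,p\}$, let $\mathcal I_d$ consist of all products $I=I_1\times\dots\times I_d$ of non-empty subsets of $\{1,\dots,p\}$, and put $\|I\|\coloneqq\sum_i|I_i|$. Let $\mathcal S_d(I)$ be the set of matrices $\Theta=(\vartheta_1,\dots,\vartheta_d)^\top$ whose $i$-th row is a Euclidean unit vector supported in $I_i$. This is a product of $d$ spheres.

Let $\psi_0=\phi$ and $\psi_1=\psi$ be a compactly supported, continuously differentiable Daubechies scaling function and wavelet, see \citet{Daub}, and fix an integer $N\ge1$. The index set $\mathcal Z_M^d$ consists of all $l=(l_1,l_2,l_3)\in\{0,\dots,M\}\times\Z^d\times\{0,1\}^d$ with $\|l_2\|_\infty\le2^{l_1}N$, where $l_3=0$ is allowed only if $l_1=0$. Its cardinality is
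\begin{equation}\label{eq:count}
D_{d,M}\coloneqq|\mathcal Z_M^d|=(2N+1)^d+(2^d-1)\sum_{j=0}^M(2^{j+1}N+1)^d\le(4N+2)^d\,2^{dM}.
\end{equation}
The inequality follows from $2^{j+1}N+1\le2^j(2N+1)$ and is an equality for $M=0$. With $L\coloneqq\|\phi\|_\infty\vee\|\psi\|_\infty\vee\|\phi'\|_\infty\vee\|\psi'\|_\infty$ and $\beta\in\R^{\mathcal Z_M^d}$, define
\[
\Psi_l(x)\coloneqq2^{l_1d/2}\prod_{i=1}^d\psi_{l_{3,i}}(2^{l_1}x_i-l_{2,i}),\qquad
f_\beta\coloneqq\sum_{l}\beta_l\Psi_l,\qquad
\|\beta\|_{\mathcal B}\coloneqq L^d\sum_{l}2^{l_1(d/2+1)}|\beta_l|,
\]
and let $\mathcal B_{d,M}(\xi)\coloneqq\{\beta:\|\beta\|_{\mathcal B}\le\xi\}$. Since $\Psi_l$ and its partial derivatives are bounded by $L^d2^{l_1(d/2+1)}$,
\begin{equation}\label{eq:lip}
\|f_\beta\|_\infty\le\|\beta\|_{\mathcal B}\qquad\text{and}\qquad|f_\beta(x)-f_\beta(y)|\le\|\beta\|_{\mathcal B}\|x-y\|_1.
\end{equation}

Let $C\ge1$ be the bound on $F$ from Assumption~\ref{ass} below. A sample $(d,\Theta,f_\beta)$ from $\pi$ is generated in three stages:
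\begin{enumerate}
\item Draw $d\in\{1,\dots,p\}$, then $s\in\{d,\dots,dp\}$ and then $M\in\{0,\dots,n\}$, with probabilities proportional to $10^{-d}$, $10^{-s}$ and $10^{-M}$, respectively.
\item Draw $I$ uniformly from $\{I\in\mathcal I_d:\|I\|=s\}$.
\item Draw $\Theta$ and $\beta$ independently and uniformly from $\mathcal S_d(I)$ and $\mathcal B_{d,M}(C+1)$.
\end{enumerate}
Write $\pi_{d,I,M}$ for the law of $(d,\Theta,f_\beta)$ given $(d,I,M)$. The probabilities in the first stage are at least $9\cdot10^{-d}$, $9\cdot10^{d-s-1}$ and $9\cdot10^{-M-1}$, and the second stage has at most $(dp)^s\le p^{2s}$ outcomes. Hence
\begin{equation}\label{eq:weight}
\pi\ge(10p^2)^{-\|I\|}\,10^{-M}\,\pi_{d,I,M}.
\end{equation}

\section{Oracle inequalities}\label{sec:oracle}

For $d\in\{1,\dots,p\}$, $I\in\mathcal I_d$ and $M\in\{0,\dots,n\}$, the excess risk of the \emph{oracle} is
\[
\cE^*_{d,I,M}\coloneqq\min\big\{\cE(d,\Theta,f_\beta):\Theta\in\mathcal S_d(I),\ \beta\in\mathcal B_{d,M}(C)\big\}.
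\]
The minimum is attained by continuity and compactness. The conditions on the model are those of \citet{St}.

\begin{assumption}\label{ass}
There are constants $K,C\ge1$ and $\sigma,\Gamma>0$ such that
\begin{enumerate}
\item $\|F\|_\infty\le C$ and $\|\X\|_\infty\le K$ almost surely,
\item $\E[|\varepsilon|^k\mid\X]\le\frac{k!}{2}\sigma^2\Gamma^{k-2}$ almost surely for all integers $k\ge2$.
\end{enumerate}
\end{assumption}

Throughout, $\PP$ refers to the joint law of the data and the draw $\est$. We abbreviate
\[
B\coloneqq2C+1,\qquad\Xi_0\coloneqq8B(\Gamma\vee B)+2(B^2+4\sigma^2),\qquad\Xi\coloneqq18KB^2+8\Xi_0.
\]

\begin{thm}\label{thm:oracle}
Grant Assumption~\ref{ass}, let $\lambda=n/\Xi_0$ and suppose that $n\ge(10C^{-1})\vee(10p^{-2})$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\cE(\est)\le\min_{d,I,M}\bigg(3\cE^*_{d,I,M}+\frac{\Xi}{n}\Big(\|I\|\log(pn)+D_{d,M}\log(Cn)+\log\frac2\delta\Big)\bigg).
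\end{equation}
The same holds with $D_{d,M}$ replaced by $4^dN^d2^{dM}$ for all $d\le N$, and thus for all $d$ if $N\ge p$.
\end{thm}

We compare this with \citet[Theorem 2]{St}. \textbf{1)} The prior, the value of $\lambda$, the oracle and the factor $3$ are identical. The constant $\Xi$ is now explicit, and the condition on $n$ is slightly weaker. \textbf{2)} The original statement has $4^dN^d2^{dM}$ for the number of wavelet coefficients, with $N$ a ``sufficiently large'' constant. If this is understood as $N\ge p$, the last sentence of the theorem gives that statement verbatim. \textbf{3)} For general $N$, the original proof also arrives at the term $D_{d,M}$. It then uses $D_{d,M}\le4^dN^d2^{dM+1}$ in the proof of its Lemma~13. By \eqref{eq:count}, this fails when $d$ is large compared with $N$; for instance, $D_{2,0}=36>32$ if $N=1$. \textbf{4)} The difference does not affect the rate of convergence in \citet[Corollary 5]{St}, where the constant may depend on the active dimension.

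\medskip

The next result shows that the discrepancy in 3) cannot be removed by a better proof. For fixed $N$ and unrestricted $p$, the inequality with $4^dN^d2^{dM}$ is false, and the base $4N+2$ obtained from \eqref{eq:count} and \eqref{eq:oracle} is the best possible. It is not used in the proof of Theorem~\ref{thm:oracle}.

\begin{prop}\label{prop:sharp}
Let $\phi$ and $\psi$ be twice continuously differentiable. Fix $N\ge1$, $1\le b<4N+2$, $C=\sigma=\Gamma=1$ and $\delta=1/2$. There are $K\ge1$, sample sizes $n=n(p)\to\infty$ and, for every $p$, a model satisfying Assumption~\ref{ass} with the following property. If $D_{d,M}$ is replaced by $b^d2^{dM}$ and $\Xi$ by any fixed constant, then the probability of \eqref{eq:oracle} tends to zero as $p\to\infty$.
\end{prop}

\section{Proofs}\label{sec:proofs}

The probabilistic part consists of two lemmata, both proved in Section~\ref{sec:aux}. They hold under Assumption~\ref{ass} with $\lambda=n/\Xi_0$. Put $\cE_n(w)\coloneqq R_n(F_w)-R_n(F)$. We only consider parameters $w$ that the prior can generate. By \eqref{eq:lip}, they satisfy $\|F_w-F\|_\infty\le B$.

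\begin{lem}\label{lem:mgf}
For every $w$ we have $\E[\e^{-\lambda\cE_n(w)}]\le\e^{-\lambda\cE(w)/2}$ and $\E[\e^{\lambda\cE_n(w)}]\le\e^{3\lambda\cE(w)/2}$.
\end{lem}

\begin{lem}\label{lem:tail}
For all $a,r\ge0$ we have $\PP(\cE(\est)>r)^2\,\pi(\cE\le a)\le\e^{-\lambda(r-3a)/2}$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Fix $(d,I,M)$, write $s=\|I\|$ and $D=D_{d,M}$, and let $(\Theta^*,\beta^*)$ attain $\cE^*=\cE^*_{d,I,M}$. Let $V_i$ be the Euclidean unit ball in the space of vectors supported in $I_i$. Then
\[
V\coloneqq V_1\times\dots\times V_d\times\mathcal B_{d,M}(C+1)
\]
is a convex body of dimension $s+D$ which contains $z^*\coloneqq(\vartheta_1^*,\dots,\vartheta_d^*,\beta^*)$. To $z=(v_1,\dots,v_d,\beta)\in V$ we associate $w=(d,\Theta,f_\beta)$, where $\Theta$ has rows $\vartheta_i=v_i/\|v_i\|_2$. This is defined for almost all $z$. If $z$ is uniform on $V$, then $w$ has law $\pi_{d,I,M}$ by rotational invariance.

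The shrunken body $V'\coloneqq z^*+\frac1n(V-z^*)$ lies in $V$ and has relative volume $n^{-s-D}$. For $z\in V'$,
\[
\|\beta-\beta^*\|_{\mathcal B}\le\frac Bn\qquad\text{and}\qquad\|\vartheta_i-\vartheta_i^*\|_2\le2\|v_i-\vartheta_i^*\|_2\le\frac4n,
\]
since $\vartheta_i$ is the unit vector closest to $v_i$. So $\Theta-\Theta^*$ has at most $s$ non-zero entries, each of modulus at most $4/n$. By \eqref{eq:lip}, almost surely
\[
|f_\beta(\Theta\X)-f_{\beta^*}(\Theta^*\X)|\le\|\beta-\beta^*\|_{\mathcal B}+C\|(\Theta-\Theta^*)\X\|_1\le\frac{B+4CKs}{n}\le\frac{3KBs}{n}.
\]
As $x\mapsto x^2$ is $2B$-Lipschitz on $[-B,B]$, it follows that $\cE(w)\le a\coloneqq\cE^*+6KB^2s/n$. Together with \eqref{eq:weight} and $M\le D$, this shows
\[
\pi(\cE\le a)\ge(10p^2n)^{-s}(10n)^{-D}.
\]
Lemma~\ref{lem:tail} now gives $\PP(\cE(\est)>r)\le\delta$ for
\[
r\coloneqq3\cE^*+\frac{18KB^2s}{n}+\frac{2\Xi_0}{n}\Big(s\log(10p^2n)+D\log(10n)+2\log\frac1\delta\Big).
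\]
The condition on $n$ implies $10p^2n\le(pn)^4$, $10n\le(Cn)^2$ and $\log(pn)\ge1$. Therefore
\[
r\le3\cE^*+\frac\Xi n\Big(s\log(pn)+\frac D2\log(Cn)+\log\frac2\delta\Big).
\]
If $d\le N$, then $(1+\frac1{2N})^d\le\sqrt{\e}<2$, so that $D/2\le4^dN^d2^{dM}$ by \eqref{eq:count}. Both bounds claimed in the theorem are deterministic, so each follows by choosing $(d,I,M)$ as its minimiser.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

We take for $F$ a single wavelet in all $p$ variables. No smaller active dimension can approximate it, and the prior in dimension $p$ gives very little mass to its neighbourhood. Throughout, $p$ is large and implied constants do not depend on $p$.

Choose $k\in\{0,1\}$ and $t_0$ with $|\psi_k(t_0)|=L_0\coloneqq\|\phi\|_\infty\vee\|\psi\|_\infty$, and put $\chi\coloneqq\psi_k/\psi_k(t_0)$. Then $\chi(t_0)=\|\chi\|_\infty=1$ and $\chi'(t_0)=0$. Fix $t_1$ with $\chi'(t_1)\ne0$, and set
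\[
\kappa\coloneqq\Big(\frac{L_0}{L}\Big)^p\le1,\quad F(x)\coloneqq\kappa\prod_{i=1}^p\chi(x_i),\quad\varepsilon\coloneqq0,\quad D\coloneqq(4N+2)^p,\quad n\coloneqq\Big\lfloor\frac{D}{1000\kappa^2}\Big\rfloor.
\]
Let $x^0\coloneqq(t_0,\dots,t_0)$, and obtain $x^j$ by changing its $j$-th coordinate to $t_1$. With probability $1/2$ let $\X=x^0$. With probability $1/(2p)$ each, let $\X$ be uniform on the cube $Q_j\coloneqq x^j+[-p^{-3},p^{-3}]^p$, $j=1,\dots,p$. Assumption~\ref{ass} holds with $K=1+|t_0|+|t_1|$.

We have $F=\pm L^{-p}\Psi_l$ for $l=(0,0,(k,\dots,k))$, so $\cE^*_{p,I,0}=0$ for $I=\{1\}\times\dots\times\{p\}$. Since $\log n=O(p)$, the modified right-hand side of \eqref{eq:oracle} is $O(\kappa^2p^2b^p/D)=o(\kappa^2p^{-10})$. It thus suffices to show that $\post(A)\to0$, uniformly in the data, for $A\coloneqq\{\cE\le\kappa^2p^{-10}\}$.

\emph{Step 1: $A$ contains no $w=(d,\Theta,f)$ with $d<p$.} If $d<p$, there are $v\in\ker\Theta$ and $j$ with $\|v\|_\infty=v_j=1$. The directional derivative of $F$ satisfies $\partial_vF(x^j)=\kappa\chi'(t_1)$. All second partial derivatives of $F$ are $O(\kappa)$, so $\partial_vF=\kappa\chi'(t_1)+O(\kappa/p)$ on $Q_j$. Let $Q_j'$ be the concentric cube with half side length $p^{-3}-p^{-4}$. Its relative volume is $(1-1/p)^p\ge1/4$. For $x\in Q_j'$, the segment from $x$ to $x+p^{-4}v$ lies in $Q_j$. Along it $F_w$ is constant, while $F$ changes by at least $\Delta\coloneqq\kappa|\chi'(t_1)|p^{-4}/2$. Hence $h=F_w-F$ satisfies
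\[
h(x)^2+h(x+p^{-4}v)^2\ge\Delta^2/2.
\]
Integrating over $Q_j'$ shows that the mean of $h^2$ on $Q_j$ is at least $\Delta^2/16$. Thus $\cE(w)\ge\Delta^2/(32p)>\kappa^2p^{-10}$.

\emph{Step 2: $\pi(A)\le\e^{-D/70}$.} Because of the atom at $x^0$, every $w\in A$ has $F_w(x^0)\ge\kappa/2$. Condition the prior on $d=p$, $\Theta$ and $M$. The vector $u$ with entries $u_l\coloneqq L^p2^{l_1(p/2+1)}\beta_l/2$ is then uniform on the $\ell^1$ unit ball of dimension $m\coloneqq D_{p,M}\ge D$. As $|\Psi_l|\le2^{l_1p/2}L_0^p$, we have $\|F_w\|_\infty\le2\kappa$ and $F_w(x^0)=2\kappa\langle u,\gamma\rangle$ for a fixed $\gamma\in[-1,1]^m$.

We use a standard representation of $u$, cf.\ \citet{BGMN}. Let $S$ be independent of $u$ with density $t^m\e^{-t}/m!$ on $(0,\infty)$. The density of $Su$ at $y$ is proportional to $\int_{\|y\|_1}^\infty\e^{-t}\dd t=\e^{-\|y\|_1}$, so $Su$ has independent standard Laplace coordinates. Since $\E[S]=m+1$, Jensen's inequality yields
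\[
\E\big[\e^{(m+1)\langle u,\gamma\rangle/8}\big]\le\E\big[\e^{\langle Su,\gamma\rangle/8}\big]=\prod_l\Big(1-\frac{\gamma_l^2}{64}\Big)^{-1}\le\e^{m/63}.
\]
By Markov's inequality, $\langle u,\gamma\rangle\ge1/4$ has probability at most $\e^{m/63-m/32}\le\e^{-D/70}$. With Step~1, the claim follows.

\emph{Step 3: Conclusion.} The set $\{d=p\}$ has prior mass at least $10^{-p}$, and on it $R_n(F_w)\le9\kappa^2$. Since $R_n\ge0$ and $\lambda\le n$,
\[
\post(A)\le10^p\,\e^{9n\kappa^2}\pi(A)\le10^p\exp\Big(\frac{9D}{1000}-\frac D{70}\Big),
\]
which tends to zero.\hfill\qed

\subsection{Proofs of auxiliary lemmata}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Put $h\coloneqq F_w(\X)-F(\X)$. Then $|h|\le B$, $\E[h^2]=\cE(w)$, and $\cE_n(w)$ is the average of $n$ independent copies of $h^2-2\varepsilon h$. Let $t=\pm\lambda/n=\pm1/\Xi_0$, so that $4B\Gamma|t|\le1$ and $8(B^2+\sigma^2)|t|\le1$. The variable $u\coloneqq-2th$ is a function of $\X$ with $\Gamma|u|\le1/2$. Expanding the exponential and using $\E[\varepsilon\mid\X]=0$, we get
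\[
\E[\e^{u\varepsilon}\mid\X]\le1+\frac{\sigma^2u^2}{2}\sum_{k\ge0}(\Gamma|u|)^k\le\e^{\sigma^2u^2}.
\]
Moreover, $y\coloneqq(t+4\sigma^2t^2)h^2$ satisfies $|y|\le2|t|h^2\le1$. Hence
\[
\E\big[\e^{t(h^2-2\varepsilon h)}\mid\X\big]\le\e^y\le1+y+y^2\le1+\big(t+4(\sigma^2+B^2)t^2\big)h^2\le1+\Big(t+\frac{|t|}2\Big)h^2.
\]
Taking expectations and using independence gives $\E[\e^{nt\cE_n(w)}]\le\exp\big(n(t+|t|/2)\cE(w)\big)$. The two signs of $t$ are the two claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $A\coloneqq\{\cE>r\}$, $U\coloneqq\{\cE\le a\}$ and $W\coloneqq\e^{-\lambda\cE_n}$. We may assume $\pi(U)>0$. By the definition of $\post$ and by the Cauchy--Schwarz inequality,
\[
\post(A)^2\le\post(A)=\frac{\int_AW\dd\pi}{\int W\dd\pi}\qquad\text{and}\qquad\pi(U)^2\le\int W\dd\pi\int_UW^{-1}\dd\pi.
\]
When we multiply these, the normalising constant cancels:
\[
\post(A)\,\pi(U)\le\Big(\int_AW\dd\pi\Big)^{1/2}\Big(\int_UW^{-1}\dd\pi\Big)^{1/2}.
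\]
Take expectations and note that $\E[\post(A)]=\PP(\cE(\est)>r)$. A second application of the Cauchy--Schwarz inequality, Fubini's theorem and Lemma~\ref{lem:mgf} yield
\[
\PP\big(\cE(\est)>r\big)^2\,\pi(U)^2\le\int_A\E[W]\dd\pi\int_U\E[W^{-1}]\dd\pi\le\e^{-\lambda r/2}\,\e^{3\lambda a/2}\,\pi(U).
\]
Dividing by $\pi(U)$ finishes the proof.
\end{proof}

\end{document}
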